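# Closing an Open World: On Stabilizing the Universe Without Suppression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most differentially private mechanisms assume a fixed, finite, public list of dimensions. In an open world, the dimensions come from an infinite family, and one record may contribute to infinitely many of them. In this paper we ask when such a world can be replaced by a closed one without discarding data.

For a countable family of Littlestone dimension at most $d$ and databases of at most $N$ rows, we construct a random, data-dependent list of $(dNr/\beta)^{O(d)}$ dimensions that reproduces every behavior of the family on the data. Any $(\varepsilon,\delta)$-differentially private mechanism can be run on this list, provided that it reads dimensions only through their values on the rows and names at most $r$ of them. The result is $(\varepsilon,\delta+e^{\varepsilon}\beta)$-differentially private. The exponent $O(d)$ is optimal in the worst case, and for $\beta=N^{-3}$ every family of infinite Littlestone dimension needs exponentially long lists.

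We extend the reduction to streams fixed in advance, and apply it to online learning and $k$-anonymity. The construction is information-theoretic, and we make no claim about running time.

## 1. INTRODUCTION

A closed-world mechanism knows its dimensions before it sees any data. A publisher of search terms, attribute patterns or geometric regions has no such list. It can extract one from the data, but the extracted list is itself sensitive. One would like to solve this problem once, in a first stage, and then reuse the mechanisms already designed for closed worlds.

Wu, Wu, Zeng and Naughton [23] proposed such a stage and called it *stabilizing the universe*. Their stage deletes the tuples that fail a noisy threshold test. Following it with any $(\varepsilon,\delta)$-private mechanism gives $(2\varepsilon,e^\varepsilon\delta)$-privacy. Their work leaves two obstacles.

**Loss of Data.** A tuple that occurs once survives their stage with probability at most $\delta$. A table of distinct records is therefore almost entirely erased, even if thousands of its records share an attribute pattern.

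**Unboundedly Many Dimensions.** One could threshold the shared patterns instead of the tuples. However, a record may match unboundedly many of them, as a point lies on infinitely many lines. Wu et al. observe that their thresholding mechanism then gives only $\delta=1$.

We determine when both obstacles can be removed. Model a dimension as a set of keys, and let $\mathcal H$ be the family of all dimensions. A list of members of $\mathcal H$ is *complete* for a database if every member of $\mathcal H$ agrees, on the keys present, with some member of the list. A mechanism that evaluates dimensions only on the data loses nothing by using a complete list. Our results are as follows.

- *A general reduction (Theorem 4).* Suppose $\mathcal H$ has Littlestone dimension at most $d$ and databases have at most $N$ rows. We sample a complete list of length $m$, where $\ln m=O(d\ln(dNr/\beta))$. Every private mechanism that evaluates the list only on the data, and names at most $r$ entries, may treat the list as public. Its $\varepsilon$ is unchanged, and its $\delta$ grows by $e^\varepsilon\beta$.

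- *Converses (Theorems 2 and 3).* For $r=1$ and $\beta=N^{-3}$, lists of polynomial length exist if and only if the Littlestone dimension is finite. Otherwise the length must be exponential in $N$. For a wide range of parameters, our bound on $\ln m$ is optimal in the worst case up to a constant factor.

- *Multiple releases (Theorem 5).* The reduction extends to streams fixed in advance, with dimensions named before later keys arrive.

Finite Littlestone dimension was known to characterize private *learning* [1, 5], and Moran and Yan [19] recently obtained nearly linear dependence on $d$ for that task. Our reduction is independent of the task. It converts a closed-world guarantee in terms of $\ln m$ into an open-world guarantee in terms of $d\ln(dNr/\beta)$, without looking inside the mechanism. We illustrate this with online learning and with $k$-anonymity, whose usefulness under differential privacy is the closing question of [23].

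The main tool is combinatorial. We assign a positive integer "size" to every nonempty part of $\mathcal H$ cut out by at most $N$ keys. These sizes add up *exactly* when a part is split, although the parts may be infinite.

Section 2 gives background. Section 3 constructs the sizes and Section 4 uses them to stabilize the universe. Section 5 treats streams and Section 6 gives applications. Sections 7 and 8 discuss related work and open questions. Proofs are in the appendix.

## 2. PRELIMINARIES

A *row* is a pair $(x,y)$ of a *key* $x\in\mathcal U$ and a *payload* $y\in\mathcal Y$, where both sets are countable. The payload holds any further information, such as a label. A database $D$ is a finite multiset of rows, and $\mathrm{univ}(D)$ is its set of keys. **Throughout, databases have at most $N$ rows, for a public bound $N$.**

Two databases are *neighbors* if one is obtained by adding a row to the other. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private* [7] if, for all neighbors $D,D'$ and events $E$,
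$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta .$$
We write $\|\cdot\|$ for the $\ell_1$ norm and TV for total variation distance.

Let $\mathcal H$ be a nonempty countable family of subsets of $\mathcal U$, identified with their indicator functions. Its *Littlestone dimension* [16] is the largest depth of a complete binary tree, with keys at the internal nodes and bits on the edges, in which every root-to-leaf path is consistent with some member. The empty family has dimension $-1$. The VC dimension is at most the Littlestone dimension.

EXAMPLE 1. *The singletons of an infinite set have Littlestone dimension 1. Tuples of $p$ attributes with some cells replaced by wildcards give dimension at most $p+1$, even over infinite domains. So do the affine subspaces of $\mathbb Q^p$. The intervals of $\mathbb Q$ have infinite dimension.*

A *pattern* $\sigma$ assigns bits to a finite set of keys, and $|\sigma|$ is the number of those keys. Let $[\sigma]$ be the set of *all* functions $\mathcal U\to\{0,1\}$ that extend $\sigma$. Let $\dim\sigma$ be the Littlestone dimension of $\mathcal H\cap[\sigma]$. The pattern is *realizable* if $\dim\sigma\ge0$.

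FACT 1 ([16]). *If $0\le\dim\sigma<\infty$, there is a function $c_\sigma\in[\sigma]$, the* center *of $\sigma$, such that for every key $x$ outside the domain of $\sigma$,*
$$\dim\big(\sigma\cup\{x\mapsto1-c_\sigma(x)\}\big)<\dim\sigma .$$

If both values at $x$ preserved the dimension, joining their trees below $x$ would give a deeper tree. So let $c_\sigma(x)$ be the value that preserves it, or 0 if neither does.

We use four more known results.

FACT 2 (NETS [4]). *There is an absolute constant $C_0$ such that the following holds. For every family of VC dimension at most $d$, where $d\ge1$, every finitely supported distribution $Q$ on $\mathcal U$ and every $\gamma\in(0,1)$, some set of at most $C_0(d/\gamma)\ln(2/\gamma)$ keys meets every member of $Q$-mass above $\gamma$.*

FACT 3 (MINIMAX [12]). *Let $\mathcal G$ be a nonempty countable family of finite Littlestone dimension. With $\nu$ and $Q$ ranging over finitely supported distributions on $\mathcal G$ and $\mathcal U$,*
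$$\inf_\nu\sup_{x}\Pr_{g\sim\nu}[x\in g]=\sup_Q\inf_{g\in\mathcal G}Q(g).$$

FACT 4 ([1]). *There is a constant $c_0>0$ such that no family of infinite Littlestone dimension has the following kind of learner. The learner takes $n\ge 2$ examples, has error at most $1/16$ with probability at least $15/16$ on every realizable distribution, and is $(0.1,\,c_0/(n^2\ln n))$-differentially private under replacement of one example.*

FACT 5 (EXPONENTIAL MECHANISM [18]). *Given $m$ scores of sensitivity one, an $(\varepsilon,0)$-differentially private mechanism selects an index whose score is within $(2/\varepsilon)\ln(m/p)$ of the best, with probability at least $1-p$.*

## 3. VIRTUAL COUNTS

If $\mathcal H$ were small, we could list all of it. Each pattern $\tau$ would then be matched by $|\mathcal H\cap[\tau]|$ entries, and a new key would merely split these entries in two. We show that every family of finite Littlestone dimension can imitate this behavior.

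THEOREM 1. *Let $\mathcal H$ have Littlestone dimension at most $d$, where $d\ge1$. Let $N\ge1$ and $\eta\in(0,1)$. For patterns $\tau$ with $|\tau|\le N$, there are integers $\mu(\tau)$ and, when $\tau$ is realizable, finitely supported distributions $P_\tau$ on $\mathcal H\cap[\tau]$, with the following properties.*

*(a) $\mu(\tau)\ge1$ if $\tau$ is realizable, and $\mu(\tau)=0$ otherwise.*

*(b) Let $A$ be a set of at most $N$ keys containing the domain of $\tau$, and let $\tau'$ range over the extensions of $\tau$ to $A$. Then $\mu(\tau)=\sum_{\tau'}\mu(\tau')$.*

*(c) In the same setting, if $\tau$ is realizable, then*
$$\mathrm{TV}\Big(P_\tau,\ \sum_{\tau'}\frac{\mu(\tau')}{\mu(\tau)}P_{\tau'}\Big)\le\eta .$$

*(d) $\mu(\emptyset)\le(CdN/\eta)^{3d}$ for an absolute constant $C$.*

EXAMPLE 2. *Consider the lines of $\mathbb Q^2$ and a large integer $\Lambda$. Pretend that there are $\Lambda^2$ lines, that $\Lambda$ of them pass through each point, and that one passes through each pair of points. Additivity determines all other counts. For instance, $\Lambda^2-2\Lambda+1$ lines avoid two given points.*

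In general, we look for a basis of patterns whose counts can be chosen freely. Set
$$\alpha=\frac{\eta}{16},\qquad \gamma=\frac{\eta}{16N},\qquad \ell=N+d+\Big\lceil C_0\frac d\gamma\ln\frac2\gamma\Big\rceil,$$
$$w=N+(d+1)(\ell+1),\qquad \Lambda=\lceil 2w/\alpha\rceil .$$

DEFINITION 1 (RANK). *A pattern $\sigma$ is* short *if $|\sigma|+\dim\sigma\le\ell$. For any $f:\mathcal U\to\{0,1\}$, let*
$$\mathrm{rank}(f)=\min\{\dim\sigma:\ \sigma\text{ is short and }f\in[\sigma]\},$$
*and fix a short pattern $\sigma_f$ attaining the minimum. Let $\mathcal F=\{f:\mathrm{rank}(f)\ge0\}$.*

Every pattern of length at most $\ell-d$ is short, and short patterns have length at most $\ell+1$. The set $\mathcal F$ contains $\mathcal H$. In Example 2 it also contains the single points and the empty set. Let $\chi_\sigma:\mathcal F\to\{0,1\}$ be the indicator of $[\sigma]\cap\mathcal F$.

LEMMA 1. *Each $f\in\mathcal F$ is the center of $\sigma_f$, and every other function in $[\sigma_f]$ has smaller rank. The functions $\chi_{\sigma_f}$, for $f\in\mathcal F$, are linearly independent.*

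We can therefore define a linear map $\Phi$, from the span of these functions to finitely supported vectors indexed by $\mathcal F$, by
$$\Phi(\chi_{\sigma_f})=\Lambda^{\mathrm{rank}(f)}\,\mathbf 1_f .$$
Here $\mathbf 1_f$ is the unit vector at $f$. The next lemma is the heart of the construction.

LEMMA 2. *If $|\tau|\le N$, then $\chi_\tau$ is a finite integer combination of the $\chi_{\sigma_f}$. The vector $v_\tau=\Phi(\chi_\tau)$ satisfies $\|v_\tau\|\le2\Lambda^d$. Moreover, $v_\tau=u_\tau+e_\tau$, where $u_\tau$ is nonnegative and supported on $[\tau]\cap\mathcal F$, and $\|e_\tau\|\le\alpha\|u_\tau\|$.*

We take $\mu(\tau)$ to be the sum of the coordinates of $v_\tau$. Linearity makes $\mu$ exactly additive, and the small size of $e_\tau$ makes it positive on realizable patterns. Normalizing $u_\tau$ gives a distribution on $\mathcal F$, which the last lemma moves into $\mathcal H$.

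LEMMA 3. *For every $f\in\mathcal F$ there is a finitely supported distribution $\nu_f$ on $\mathcal H$ such that $\Pr_{h\sim\nu_f}[h(x)\ne f(x)]\le2\gamma$ for every key $x$.*

## 4. STABILIZING THE UNIVERSE

### 4.1 Modeling and Negative Results

For a list $\mathbf h=(h_1,\dots,h_m)\in\mathcal H^m$, the *table* $D[\mathbf h]$ is obtained by replacing each row $(x,y)$ of $D$ with $(h_1(x),\dots,h_m(x),y)$. It is a database over the fixed universe $\{0,1\}^m\times\mathcal Y$.

A *closed-world mechanism* $\mathcal M$ is any randomized algorithm on such databases. It returns an arbitrary message and a sequence of column indices, and we say that it *names* those columns. Running $\mathcal M$ *on the list* $\mathbf h$ means computing $\mathcal M(D[\mathbf h])$ and publishing its output together with $h_j$ for each named column $j$.

DEFINITION 2 (STABILIZER). *An $(N,r,\beta)$-*stabilizer *of width $m$ is a randomized map $\mathcal S$ from databases to $\mathcal H^m$ with two properties.*

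*(1)* Completeness. *With probability one, every $h\in\mathcal H$ agrees on $\mathrm{univ}(D)$ with some entry of $\mathcal S(D)$.*

*(2)* Privacy. *For all $\varepsilon,\delta\ge0$ and every $(\varepsilon,\delta)$-differentially private $\mathcal M$ that names at most $r$ columns, running $\mathcal M$ on $\mathcal S(D)$ is $(\varepsilon,\delta+e^\varepsilon\beta)$-differentially private.*

As in [23], the output of the first stage is hidden from the adversary. Some limit on access to the list is unavoidable: for singletons, a complete list contains $\{x\}$ for every key $x$ in the database.

The width matters because the error of a closed-world mechanism grows with it. We give two lower bounds.

THEOREM 2. *Let $\mathcal Y=\{0,1\}$ and let $\mathcal H$ have infinite Littlestone dimension. For all sufficiently large $N$, every $(N,1,N^{-3})$-stabilizer has width at least $e^{N/2000}$.*

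THEOREM 3. *Let $1\le d\le N$, and let $\mathcal H$ consist of the subsets of $\mathbb N$ of size at most $d$, a family of Littlestone dimension $d$. Every $(N,1,\beta)$-stabilizer has width $m\ge\binom Nd$. Also, $\ln m>dt/4-1$ for every positive integer $t\le\min\{N/d,\ \ln(1/(10\beta))\}$.*

### 4.2 Stabilizing Mechanism

DEFINITION 3 (STABILIZING MECHANISM). *Apply Theorem 1 with $\eta=\beta/(2r)$, and let $s=\lceil r^2/\beta\rceil$. For a set $A$ of at most $N$ keys, form the list $\mathcal S(A)$ in two steps.*

*(1) For each realizable pattern $\tau$ with domain $A$, draw $s\mu(\tau)$ independent samples from $P_\tau$.*

*(2) Arrange all the samples in uniformly random order.*

*On a database $D$, return $\mathcal S(\mathrm{univ}(D))$.*

By additivity, the length is $m=s\mu(\emptyset)$ for every $A$.

To see why this is private, suppose that a new row adds the key $x$ to $A$. Consider a hybrid run, in which the list is prepared for $A\cup\{x\}$ but the row is withheld. The privacy of $\mathcal M$ relates the hybrid to the run with the row. On the other side, exact additivity gives the table *the same distribution* in the hybrid as in the run without the row. These two runs differ only in the sets behind the named columns.

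LEMMA 4. *Let $\mathrm{univ}(D)=A\subseteq A'$ with $|A'|\le N$, and let $\mathcal M$ name at most $r$ columns. The outputs of running $\mathcal M$ with database $D$ on $\mathcal S(A)$ and on $\mathcal S(A')$ are within total variation distance $\beta$. They are identically distributed if $\mathcal M$ names no columns.*

This gives our main theorem.

THEOREM 4. *Let $\mathcal H$ have Littlestone dimension at most $d$. Let $d,N,r\ge1$ and $\beta\in(0,1/2]$.*

*(a) The stabilizing mechanism is an $(N,r,\beta)$-stabilizer, and its width satisfies*
$$\ln m=O\big(d\ln(dNr/\beta)\big).$$

*(b) If an $(\varepsilon,\delta)$-differentially private $\mathcal M$ names no columns, then running it on $\mathcal S(D)$ is $(\varepsilon,\delta)$-differentially private.*

*(c) Given finitely many such families, concatenate independently sampled lists for them in a fixed order. Each block is complete for its family, and the privacy property holds for mechanisms that name at most $r$ columns in total.*

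By completeness, any utility guarantee that $\mathcal M$ has on all complete lists is inherited with the same success probability. This includes guarantees that hold with probability one.

Part (b) says that $D\mapsto D[\mathcal S(D)]$ is *differential-privacy oblivious* in the sense of [23], on databases of at most $N$ rows. It maps an infinite key space to a finite one while keeping every row and every behavior of $\mathcal H$ on the rows.

Suppose $N\ge\max\{2,d^2,d\ln(1/\beta)\}$ and $r\le N/\beta$. Then Theorems 3 and 4 show that the optimal $\ln m$, in the worst case over families of dimension $d$, is $\Theta(d\ln(N/\beta))$.

## 5. EXTENSION TO MULTIPLE RELEASES

Now suppose that at most $N$ rows arrive over time, in a stream fixed in advance. Neighboring streams differ by adding one row. The result below holds equally if they differ by replacing one row.

An online closed-world mechanism may publish messages and name columns at any time. We cannot sample the list at the start, because future keys are unknown. Instead, we keep each column undecided until it is named.

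DEFINITION 4 (LAZY STABILIZING MECHANISM). *Apply Theorem 1 with $N+1$ in place of $N$ and with $\eta=\beta/r$. Start with $m=\lceil\mu(\emptyset)\ln(\mu(\emptyset)/\beta)\rceil$ unnamed columns, each holding the empty pattern.*

*(1) When a new key $x$ arrives, each unnamed column with pattern $\tau$ independently takes the bit $b$ with probability $\mu(\tau\cup\{x\mapsto b\})/\mu(\tau)$ and extends its pattern. Each named column takes the value of its set at $x$. A repeated key reuses its earlier bits.*

*(2) When $\mathcal M$ first names a column with pattern $\tau$, draw the column's set from $P_\tau$ and keep it from then on.*

THEOREM 5. *Under the assumptions of Theorem 4, the lazy mechanism has $\ln m=O(d\ln(dNr/\beta))$. Let $\mathcal M$ be an online mechanism that is $(\varepsilon,\delta)$-differentially private on streams fixed in advance and names at most $r$ distinct columns.*

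*(a) The combined mechanism is $(\varepsilon,\delta+(1+e^\varepsilon)\beta)$-differentially private on such streams.*

*(b) On each such stream, its output is within total variation distance $2\beta$ of running $\mathcal M$ on a random list that is drawn at the start and is complete for the entire stream.*

## 6. ON THE EFFECT OF STABILIZATION ON DATA UTILITY

In each application below, we only need a mechanism for a finite table.

### 6.1 Selection and Online Learning

Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$ throughout this section, and let $\mathcal H$ have Littlestone dimension at most $d$, where $d\ge1$. Combining Fact 5 with Theorem 4, for $r=1$ and $\beta=\delta/3$, gives the following.

COROLLARY 1. *Let $G$ be any function of sensitivity one on one-column tables. An $(\varepsilon,\delta)$-differentially private mechanism returns $h\in\mathcal H$ such that, with probability at least $1-p$, the score $G(D[h])$ is within $O((d\ln(dN/\delta)+\ln(1/p))/\varepsilon)$ of its maximum over $\mathcal H$.*

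For PAC learning, nearly linear dependence on $d$ is due to Moran and Yan [19]. The next application needs many adaptive selections.

FACT 6 ([2]). *For $m\ge2$ experts and $T$ rounds of losses in $[0,1]$ fixed in advance, there is an algorithm that picks one expert per round and is $(\varepsilon,\delta)$-differentially private under replacement of one round's losses. If some expert has zero loss, its expected total loss is at most $\varepsilon^{-1}(\ln m)^{3/2}\,\mathrm{polylog}(T/\delta)$.*

COROLLARY 2. *There is an online learner that publishes a member of $\mathcal H$ before each of $T$ examples and is $(\varepsilon,\delta)$-differentially private under replacement of one example, on sequences fixed in advance. If the sequence is labeled by a member of $\mathcal H$, its expected number of mistakes is at most $\varepsilon^{-1}d^{3/2}\,\mathrm{polylog}(T/\delta)$.*

For comparison, Lyu [17] obtains $\tilde O(d^{9.5}\log T\log(1/\delta)/\varepsilon)$ mistakes in this setting. Corollary 2 lowers the exponent of $d$ and uses only members of $\mathcal H$, at the price of more logarithmic factors.

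### 6.2 k-Anonymity with Data Fidelity

View each $h\in\mathcal H$ as a generalized record with a cost in $\{1,\dots,L\}$, for instance one plus its number of wildcards. A *release* is a sequence $(h_1,I_1),(h_2,I_2),\dots$ of members of $\mathcal H$ paired with intervals. Group $i$ consists of the rows whose keys lie in $h_i$ and in no earlier set of the release. All other rows are suppressed.

THEOREM 6. *For every such cost function and every $k\ge1$, there is an $(\varepsilon,\delta)$-differentially private mechanism whose release satisfies the following with probability one.*

*(a) Every group has at least $k$ rows.*

*(b) Each $I_i$ contains the size of group $i$ and has length $O(\ln(N/\delta)/\varepsilon)$.*

*(c) For every $h\in\mathcal H$, fewer than $K$ rows with keys in $h$ are suppressed or placed in groups costlier than $h$, where*
$$K=k+O\Big(\frac{(d\ln(dN/\delta)+\ln L)\ln(1/\delta)}{\varepsilon}\Big).$$

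Part (a) is $k$-anonymity [22], and part (b) is the hard range guarantee sought in [23]. To interpret (c), take any non-private generalization by members of $\mathcal H$ whose groups have at least $K/\zeta$ rows each. Applying (c) to each of its groups shows that all but a $\zeta$ fraction of its published rows appear in our release at no greater cost.

## 7. RELATED WORK

Stabilizing the universe and differential-privacy obliviousness were formulated by Wu et al. [23]. Private set union and partition selection [10, 13] also deal with unknown dimensions. They bound or normalize each user's contribution and publish the dimensions that pass a test. Our list stays hidden, which is what allows it to be complete.

The connection between privacy and Littlestone dimension comes from learning theory [1, 5]. The sample complexity was reduced to a polynomial in $d$ by Ghazi et al. [8], improved by Lyu [17], and made nearly linear by Moran and Yan [19]. Private online learning is studied in [9, 17, 20]. These results concern particular learning tasks. We know of no earlier reduction that applies to an arbitrary private mechanism on tables.

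Beimel, Nissim and Stemmer [3] characterize learning under pure differential privacy by random lists that are independent of the data. Such lists cannot be complete even for the singletons of an infinite set. Data-dependent covers have been combined with the exponential mechanism, for example by Dagan and Feldman [6].

Several ingredients of our proofs are borrowed. Centers are Littlestone's standard optimal predictor [16]. Splitting a family according to where it disagrees with its center is the irreducibility technique of [8, 17]. Definition 1 is a bounded-length analogue of Cantor–Bendixson rank, and Lemma 1 adapts the folklore triangular basis given by isolating neighborhoods in a scattered space. Additive sizes for infinite sets are familiar as Euler characteristics in model theory [14], and the normalized counts are locally consistent distributions in the sense of Sherali and Adams [21]. Our contribution is the signed expansion of Lemma 2, which makes the counts exact, positive and small at once, together with the reduction built on it.

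Li, Qardaji and Su [15] obtain differential privacy from sampling followed by $k$-anonymization, when the generalization is chosen independently of the data or privately. The finite-table privacy analysis in Theorem 6 follows the set cover argument of Gupta et al. [11].

## 8. CONCLUSION

We have shown that an open world can be replaced by a closed one of polynomial width, with no loss of data and inverse-polynomial loss in $\delta$, exactly when its family of dimensions has finite Littlestone dimension. The replacement serves every mechanism that evaluates dimensions on the data and names polynomially many of them.

Three questions remain. First, for which families can virtual counts be computed efficiently? Second, what is the optimal width for a given family, rather than for the worst family of its dimension? Third, how far does the reduction extend to streams chosen in response to earlier releases?

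## APPENDIX

## A. PROOFS

We repeatedly use one consequence of Fact 1.

**Descent.** Let $\sigma$ be short and realizable, and let $x$ lie outside its domain. Then $\sigma\cup\{x\mapsto1-c_\sigma(x)\}$ has smaller dimension and is still short, since its length rises by one and its dimension falls by at least one.

### A.1 Proof of Lemma 1

PROOF. Let $f\in\mathcal F$. If $g\in[\sigma_f]$ differs from the center of $\sigma_f$ at some key, descent at that key gives $\mathrm{rank}(g)<\dim\sigma_f=\mathrm{rank}(f)$. Taking $g=f$ shows that $f$ must be the center. The statement about other functions follows.

Now take a nontrivial finite combination $\sum_f a_f\chi_{\sigma_f}$. Choose $g$ of largest rank among those with $a_g\ne0$. If $f\ne g$ and $a_f\neq0$, then $g\notin[\sigma_f]$, since otherwise $\mathrm{rank}(g)<\mathrm{rank}(f)$. So the combination has value $a_g\ne0$ at $g$. □

### A.2 Proof of Lemma 2

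PROOF. We prove the following claim by induction on $j=-1,0,\dots,d$.

*Suppose that $\rho$ extends a short pattern $\kappa$ with $\dim\kappa\le j$, and that $|\rho|\le N+(d-j)(\ell+1)$. Then $\chi_\rho$ is an integer combination of the $\chi_{\sigma_f}$, and $v_\rho=\Phi(\chi_\rho)$ has norm at most $2\Lambda^j$. Moreover $v_\rho=u_\rho+e_\rho$, with $u_\rho\ge0$ supported on $[\rho]\cap\mathcal F$ and $\|e_\rho\|\le\alpha\|u_\rho\|$.*

The lemma is the case $j=d$, $\kappa=\emptyset$.

If $\dim\kappa=-1$, every function in $[\kappa]$ has rank $-1$. Then $\chi_\rho=0$, and we take $u_\rho=e_\rho=0$. This covers $j=-1$. Assume now that $\dim\kappa\ge0$, and let $c=c_\kappa$.

If $c\notin[\rho]$, then $\rho$ disagrees with $c$ at a key outside the domain of $\kappa$. By descent, $\rho$ extends a short pattern of dimension at most $j-1$, and the induction hypothesis applies.

It remains to treat $c\in[\rho]$. Put $\sigma=\sigma_c$, so that $\rho$ and $\sigma$ are both restrictions of $c$. Order the keys assigned by $\sigma$ but not by $\rho$. Partition $[\rho]\setminus[\sigma]$ according to the first of these keys at which a function disagrees with $c$. The parts have the form $[\rho_i]$, and there are at most $|\sigma|$ of them. In the same way, partition $[\sigma]\setminus[\rho]$ into at most $|\rho|$ parts $[\omega_i]$. Then
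$$\chi_\rho=\chi_\sigma+\sum_i\chi_{\rho_i}-\sum_i\chi_{\omega_i}.\tag{1}$$
Both the total number of parts and the length of each part are at most
$$|\rho|+|\sigma|\le N+(d-j+1)(\ell+1)\le w .$$

Each $\rho_i$ extends $\kappa$ and disagrees with its center $c$. By descent, the induction hypothesis applies to $\rho_i$ with parameter $j-1$.

*Case 1: $c\notin\mathcal F$.* Then $\sigma$ is short and has dimension $-1$, so $\chi_\sigma$ and all the $\chi_{\omega_i}$ vanish. Take $u_\rho=\sum_i u_{\rho_i}$ and $e_\rho=\sum_i e_{\rho_i}$. We have $\|v_\rho\|\le2w\Lambda^{j-1}\le\Lambda^j$. Norms of nonnegative vectors add, so $\|e_\rho\|\le\alpha\|u_\rho\|$.

*Case 2: $c\in\mathcal F$.* Let $a=\mathrm{rank}(c)=\dim\sigma$. Since $\kappa$ is short and $c\in[\kappa]$, we have $0\le a\le j$. By Lemma 1, $c$ is also the center of $\sigma$. Each $\omega_i$ extends $\sigma$ and disagrees with $c$. By descent, the induction hypothesis applies to $\omega_i$ with parameter $a-1$; its length condition holds because $a\le j$. Hence
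$$\sum_i\|v_{\omega_i}\|\le2w\Lambda^{a-1}\le\alpha\Lambda^a.\tag{2}$$
Applying $\Phi$ to (1) gives $v_\rho=u_\rho+e_\rho$, where
$$u_\rho=\Lambda^a\mathbf 1_c+\sum_iu_{\rho_i},\qquad e_\rho=\sum_ie_{\rho_i}-\sum_iv_{\omega_i}.$$
The vector $u_\rho$ is nonnegative and supported on $[\rho]\cap\mathcal F$. By (2),
$$\|e_\rho\|\le\alpha\sum_i\|u_{\rho_i}\|+\alpha\Lambda^a=\alpha\|u_\rho\|.$$
Finally, $\|v_\rho\|\le\Lambda^j+2w\Lambda^{j-1}\le2\Lambda^j$.

In both cases, (1) shows that the coefficients of $\chi_\rho$ are integers. □

### A.3 Proof of Lemma 3

PROOF. The family $\mathcal G=\{h\,\triangle\,f:h\in\mathcal H\}$ has the same Littlestone and VC dimensions as $\mathcal H$. Given a finitely supported distribution $Q$, let $B$ be the net for $\mathcal G$ from Fact 2.

Since $|B|\le\ell-d$, the restriction of $f$ to $B$ is short. Since $f\in\mathcal F$, that restriction is realizable, say by $h$. Then $h\,\triangle\,f$ misses $B$, so its $Q$-mass is at most $\gamma$.

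Thus the right side of Fact 3 is at most $\gamma$. Some $\nu$ on the left therefore achieves a value of at most $2\gamma$, and it defines $\nu_f$. □

### A.4 Proof of Theorem 1

PROOF. Let $\mu(\tau)$ be the sum of the coordinates of $v_\tau$. It is an integer by Lemma 2.

*(a)* If $\tau$ is not realizable, it is short and has dimension $-1$. Then $\chi_\tau=0$ and $\mu(\tau)=0$.

If $\tau$ is realizable, then $\chi_\tau\ne0$, because $\mathcal H\subseteq\mathcal F$. The map $\Phi$ is injective, so $v_\tau\ne0$, which forces $u_\tau\ne0$. Thus $\mu(\tau)\ge(1-\alpha)\|u_\tau\|>0$, and integrality gives $\mu(\tau)\ge1$.

*(b)* We have $\chi_\tau=\sum_{\tau'}\chi_{\tau'}$, and hence
$$v_\tau=\sum_{\tau'}v_{\tau'}.\tag{3}$$
Summing coordinates proves (b).

*(c)* For realizable $\tau$, let $Q_\tau=u_\tau/\|u_\tau\|$. Then
$$\|v_\tau-\mu(\tau)Q_\tau\|\le\|e_\tau\|+\big|\|u_\tau\|-\mu(\tau)\big|\le2\alpha\|u_\tau\|\le\frac\eta4\mu(\tau).$$
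Let $\Psi$ be the linear map with $\Psi\mathbf 1_f=\nu_f$. It does not increase $\ell_1$ norms. Since $Q_\tau$ is supported on $[\tau]$, Lemma 3 and a union bound show that $\Psi Q_\tau$ has mass at most $2\gamma N=\eta/8$ outside $[\tau]$.

Define $P_\tau$ to be $\Psi Q_\tau$ conditioned on $[\tau]$. Then $\|P_\tau-\Psi Q_\tau\|\le\eta/4$, so
$$\|\Psi v_\tau-\mu(\tau)P_\tau\|\le\frac\eta2\mu(\tau).$$
Apply this inequality to $\tau$ and to each realizable $\tau'$. The other $\tau'$ have $v_{\tau'}=0$. By (3) and (b),
$$\Big\|\mu(\tau)P_\tau-\sum_{\tau'}\mu(\tau')P_{\tau'}\Big\|\le\eta\,\mu(\tau),$$
which implies (c).

*(d)* We have $\mu(\emptyset)\le2\Lambda^d$ and $\Lambda=O(d^2N\eta^{-2}\ln(2N/\eta))=O((dN/\eta)^3)$. □

### A.5 Proof of Theorem 2

PROOF. If the VC dimension is infinite, take a database whose $N$ keys are shattered. Completeness gives $m\ge2^N$.

Otherwise, suppose that $\ln m<N/2000$. Given $N$ examples from a realizable distribution, store their labels as payloads. Let $\mathcal M$ be the exponential mechanism with $\varepsilon=0.05$, scoring each column by the number of labels it matches. Run it on the stabilized list and return the named set.

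By completeness, some column matches every label. By Fact 5, with probability at least $31/32$ the named set makes at most $40\ln(32m)$ mistakes on the sample. For large $N$, this is at most $N/32$.

The VC dimension is finite, so uniform convergence applies [4]. For large $N$, with probability at least $31/32$, every member of $\mathcal H$ has true error within $1/32$ of its sample error. The learner therefore has error at most $1/16$ with probability at least $15/16$.

The learner is $(0.05,e^{0.05}N^{-3})$-differentially private under addition or deletion of a row. It is therefore $(0.1,3N^{-3})$-differentially private under replacement. For large $N$, this contradicts Fact 4. □

### A.6 Proof of Theorem 3

PROOF. Completeness on a database with $N$ distinct keys gives $m\ge\binom Nd$.

Suppose that $\ln m+1\le dt/4$. Choose keys $x_1,\dots,x_d$ independently and uniformly from $d$ disjoint sets of size $W$. Let $D$ contain $t$ copies of each key, with a fixed payload. Run the exponential mechanism with $\varepsilon=1$ on the stabilized list, scoring each column by its number of ones. Let $h$ be the named set.

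Some column has score $dt$. By Fact 5, with probability at least $1-1/e$ the set $h$ contains at least $d/2$ of the keys. Hence $\Pr[x_i\in h]>0.3$ for some $i$.

If the $t$ copies of $x_i$ are deleted, the output is independent of $x_i$, and contains it with probability at most $d/W$. Applying $(1,e\beta)$-differential privacy $t$ times, and averaging over the keys, gives
$$\Pr[x_i\in h]\le\frac{e^td}{W}+e\beta\,\frac{e^t-1}{e-1}\le\frac{e^td}W+0.16 .$$
This is a contradiction for large $W$. □

### A.7 Proof of Lemma 4

PROOF. Restrict every entry of the list to $A$. By Theorem 1(b), each pattern $\tau$ on $A$ occurs exactly $s\mu(\tau)$ times under both $\mathcal S(A)$ and $\mathcal S(A')$. The order is uniform in both cases. So the sequence of restrictions has the same distribution.

This sequence determines the table of $D$. We may therefore couple the two runs to have the same sequence, the same message and the same named indices. This proves the second assertion.

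Condition on these common values. The coins of $\mathcal M$ are independent of the list, so its output gives no information about the list beyond the restrictions. Let $\tau_j$ be the restriction of column $j$.

Under $\mathcal S(A)$, the sets behind distinct named columns $j$ are independent, with distributions $P_{\tau_j}$.

Under $\mathcal S(A')$, they can be generated as follows. For each $\tau$, take an urn holding $s\mu(\tau')$ balls marked $\tau'$, for each extension $\tau'$ of $\tau$ to $A'$. Each named column $j$ draws a ball without replacement from urn $\tau_j$. It then draws its set independently from the corresponding $P_{\tau'}$.

Every urn in use has at least $s$ balls, and there are at most $r$ draws. Drawing with replacement instead changes the distribution by at most the probability of a repeated ball, which is at most $\binom r2/s\le\beta/2$.

After this change, the sets are independent. By Theorem 1(c), the set behind column $j$ is within distance $\eta$ of $P_{\tau_j}$. The total distance is at most $\beta/2+r\eta=\beta$. □

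### A.8 Proof of Theorem 4

PROOF. Completeness follows from Theorem 1(a), because $P_\tau$ is supported on $\mathcal H\cap[\tau]$. The width is $s\mu(\emptyset)$, which Theorem 1(d) bounds as claimed.

Let $D'$ be $D$ with one row added, and let $A\subseteq A'$ be their key sets. Define three outputs:

- $X$ comes from database $D$ and list $\mathcal S(A)$;
- $\tilde X$ comes from database $D$ and list $\mathcal S(A')$;
- $X'$ comes from database $D'$ and list $\mathcal S(A')$.

For each fixed list $\mathbf h$, the tables $D[\mathbf h]$ and $D'[\mathbf h]$ are neighbors, and attaching the named sets is postprocessing. Averaging over $\mathbf h\sim\mathcal S(A')$ shows that $\tilde X$ and $X'$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. By Lemma 4, $\mathrm{TV}(X,\tilde X)\le\beta$. Thus, for every event $E$,
$$\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta+\beta,$$
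$$\Pr[X'\in E]\le e^\varepsilon\Pr[X\in E]+\delta+e^\varepsilon\beta .$$
This proves (a). If no columns are named, then $\mathrm{TV}(X,\tilde X)=0$, which proves (b).

For (c), repeat the proof of Lemma 4 with one urn for each pair of a block and a pattern. There are still at most $r$ draws, and each urn in use still has at least $s$ balls. □

### A.9 Proof of Theorem 5

PROOF. The width bound follows from Theorem 1(d).

Fix a stream and any set $A^*$ of at most $N+1$ keys that contains all its keys. In the *ideal run*, the list consists of $m$ independent samples, drawn at the start from
$$P^*=\sum_{\tau'\text{ on }A^*}\frac{\mu(\tau')}{\mu(\emptyset)}P_{\tau'} .$$

Reveal the ideal list only as it is used: a column's bit when a key arrives, and its set when it is named. The decisions of $\mathcal M$ depend only on the revealed information and its own coins. So, given the history, the unnamed columns are independent. A column with current pattern $\tau$ has distribution
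$$P^*(\,\cdot\mid[\tau])=\sum_{\tau'\supseteq\tau}\frac{\mu(\tau')}{\mu(\tau)}P_{\tau'} .$$

By Theorem 1(b), its next bit has exactly the distribution in step (1) of Definition 4. By Theorem 1(c), its set is within distance $\eta$ of the distribution in step (2). Couple the lazy and ideal runs step by step. The coupling can fail only when a column is first named, so it fails with probability at most $r\eta=\beta$.

*(a)* For two neighboring streams, let $A^*$ be the union of their key sets. Their ideal runs use the same distribution of lists, so they satisfy the $(\varepsilon,\delta)$ inequality. Passing to the two lazy runs adds $(1+e^\varepsilon)\beta$.

*(b)* There are at most $\mu(\emptyset)$ realizable patterns on $A^*$, and each has $P^*$-mass at least $1/\mu(\emptyset)$. The ideal list misses one of them with probability at most $\mu(\emptyset)e^{-m/\mu(\emptyset)}\le\beta$. Conditioning on missing none changes the ideal run by at most $\beta$. □

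### A.10 Proof of Corollary 2

PROOF. If $d>T$, always publishing one fixed member of $\mathcal H$ meets the bound. Assume $d\le T$.

Apply Theorem 5 with $N=r=T$ and $\beta=\delta/(8T)$, so that $\ln m=O(d\ln(T/\delta))$. Treat each column as an expert that has loss 1 when its bit differs from the label, and loss 0 otherwise. Let $\mathcal M$ be the algorithm of Fact 6 with parameters $(\varepsilon,\delta/2)$.

Privacy follows from $(1+e)\beta\le\delta/2$. On a realizable sequence, every complete list has an expert with zero loss. By Theorem 5(b), the expected number of mistakes exceeds the bound of Fact 6 by at most $2\beta T\le1$. □

### A.11 Proof of Theorem 6

PROOF. Let $\delta_0=\delta/16$. Apply Theorem 4(c) to the nonempty cost classes, in increasing order of cost, with $r=N$ and $\beta=\delta_0$. The total width satisfies $\ln m=O(d\ln(dN/\delta)+\ln L)$. Set
$$\lambda=\frac{\varepsilon}{4(1+\ln(1/\delta_0))},\qquad \theta=k+\frac{\ln(m/\delta_0)}\lambda,\qquad K=k+\frac{2\ln(m/\delta_0)}\lambda .$$

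*The closed-world mechanism.* Scan the columns in order. Let $n_j$ be the number of remaining rows with a 1 in column $j$. Name the column with probability
$$p_j=\frac{e^{\lambda(n_j-\theta)}}{1+e^{\lambda(n_j-\theta)}} .$$
If it is named, remove those rows as its group. Stop early if $N$ columns have been named.

Next, add independent two-sided geometric noise to each group size, with probabilities proportional to $e^{-\varepsilon|z|/2}$. Report the interval of radius $\lceil(2/\varepsilon)\ln(2N/\delta_0)\rceil$ around each noisy size.

Call the run *bad* if any of the following happens:

- a column with $n_j<k$ is named;
- a scanned column with $n_j\ge K$ is not named;
- an interval misses its group size.

The first two events together have probability at most $\delta_0/m$ per column. The third has probability at most $\delta_0/N$ per group. So a run is bad with probability at most $2\delta_0$.

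Replace a bad run by the deterministic scan that names a column exactly when $n_j\ge K$ and reports exact sizes.

*Utility.* Parts (a) and (b) now always hold. For (c), take a column that has the same cost as $h$ and agrees with $h$ on the data. It exists because each block is complete.

After this column is scanned, fewer than $K$ rows with keys in $h$ remain. Every row removed by then is in a group no costlier than $h$. If the scan stops earlier, it has formed $N$ nonempty groups, all no costlier than $h$, and no row remains.

*Privacy of the randomized scan.* Let $\pi$ and $\pi'$ be the distributions of the sequence of decisions without and with one additional row. For a decision sequence $o$, let $J$ be the set of scanned columns in which that row has a 1, up to and including the first such column that is named. Let $p_j$ refer to the table without the row.

The additional row multiplies the odds of naming by $e^\lambda$ at the columns in $J$, and changes no other decision probability. Let $b=1$ if some column in $J$ is named, and $b=0$ otherwise. Then
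$$\frac{\pi'(o)}{\pi(o)}=e^{\lambda b}\prod_{j\in J}\frac1{1+(e^\lambda-1)p_j}.$$
This ratio is at most $e^\lambda\le e^{\varepsilon/2}$. Since $e^\lambda-1\le2\lambda$, it is at least $\exp(-2\lambda\sum_{j\in J}p_j)$.

Under $\pi$, consider the running product over $j\in J$ of
$$\frac{\mathbf 1[j\text{ is not named}]}{1-p_j}.$$
It is a nonnegative martingale of mean one. Suppose that $\sum_{j\in J}p_j>1+\ln(1/\delta_0)$. Just before the last column of $J$, no column of $J$ has been named and the sum exceeds $\ln(1/\delta_0)$. At that moment the martingale exceeds $1/\delta_0$. By the maximal inequality, this has probability at most $\delta_0$.

Outside this event, the ratio is at least $e^{-\varepsilon/2}$. Hence the scan is $(\varepsilon/2,\delta_0)$-differentially private.

*Total privacy.* Given the decisions, the vector of group sizes has $\ell_1$ sensitivity one, so the geometric noise costs $\varepsilon/2$. Replacing bad runs changes each output distribution by at most $2\delta_0$, which adds at most $2(1+e)\delta_0$ to the additive privacy parameter. Theorem 4(c) adds at most $e\delta_0$. The total is $(3+3e)\delta_0<\delta$. □
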